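\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{ntheorem}
\usepackage{dsfont}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathds{1}}

\begin{document}

\title{Feature Query Complexity of Exact Graph Matching in Correlated Gaussian-Attributed Erd\H{o}s-R\'enyi Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang and Chung showed that two correlated graphs with Gaussian node features can be matched exactly by matching most nodes from the edges and the rest from the features. Their procedure never looks at the features of most nodes. We ask how much of the features has to be looked at. The graphs are given, and the feature vectors are read adaptively, one coordinate per query. In the logarithmic-degree regime where the edges alone do not suffice, we determine the optimal number of queries with its leading constant, except in one parameter range where our bounds differ by a factor less than two. Isolated nodes determine the recovery threshold, but the query cost is determined by the nodes of an explicit degree $j$ in the intersection graph, which can be arbitrarily large. A coordinate is worth $I+I_{2/3}$, the mutual information plus the Augustin information of order $2/3$. The result is new even without a graph: for weakly correlated Gaussian databases, adaptivity lowers the cost of exact matching to $3/5$ of the known threshold, and no further.
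\end{abstract}

\section{Introduction}
Graph matching asks for the hidden node correspondence between two correlated graphs. Its standard probabilistic model is the correlated Erd\H{o}s-R\'enyi (ER) pair \cite{PG11}. In applications the nodes also carry features, and Yang and Chung \cite{YC24} added a correlated $d$-dimensional Gaussian vector to each node. They proved that the threshold for exact matching is additive:
\begin{equation}\label{eq:YC}
np_{11}+\frac d4\log\frac1{1-\rho^2}=(1+o(1))\log n .
\end{equation}
Their estimator matches a $k$-core from the edges and uses features only on the nodes that remain.

The order of these two steps has a consequence that \eqref{eq:YC} does not record. Features often have to be collected, by inspecting a profile or making a measurement. One can therefore study the graphs first and then decide which features to collect. How many feature values does exact matching need, and from which nodes?

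A natural guess is that one should read the isolated nodes of the intersection graph, since they cause the converse in \cite{YC24}. In general this is not enough. Two isolated nodes can share $j$ neighbors by accident and so pose as a correct pair of degree $j$. To expose all such impostors one has to inspect almost every pair of degree $j$, although the edges already match almost all of these pairs correctly. We determine the cost of this inspection.

\subsection{Correlated Gaussian-attributed Erd\H{o}s-R\'enyi model with feature queries}
We use the model $\mathcal{CGD}(n,\mathbf p,d,\rho)$ of \cite{YC24}. Let $\pi_*$ be a uniform permutation of $[n]$, and let $A,B$ be the adjacency matrices of graphs $G_1,G_2$ on $[n]$. Given $\pi_*$, the following objects are independent.
\begin{itemize}
\item For each pair $\{u,v\}$, the vector $(A_{uv},B_{\pi_*(u)\pi_*(v)})$ equals $(1,1)$, $(1,0)$, $(0,1)$, $(0,0)$ with probabilities $p_{11},p_{10},p_{01},p_{00}$.
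\item Node $u$ of $G_1$ has a feature $x_u\in\mathbb R^d$, and node $v$ of $G_2$ has a feature $y_v\in\mathbb R^d$. Each coordinate of $(x_u,y_{\pi_*(u)})$ is a pair of standard Gaussians with correlation $\rho$.
\end{itemize}

An algorithm sees $A$ and $B$ for free. A \emph{query} names a node of either graph and returns the first unread coordinate of its feature. Queries may be adaptive and randomized, and computation is unrestricted. The \emph{depth} of a node is the number of its coordinates that are read. We write $t(u)$ and $t'(v)$ for the final depths in $G_1$ and $G_2$. The algorithm succeeds if its output $\hat\pi$ equals $\pi_*$.

\subsection{Related work and our contribution}
The exact matching threshold for correlated ER graphs was found in \cite{CK17,WXY22}. For Gaussian databases, Dai et al.\ \cite{DCK19} showed that the threshold is $dI=2\log n$, where $I$ is the mutual information of one coordinate. They studied approximate matching in \cite{DCK23}. Edges and features are combined in \cite{YC24,YC25}, and for Gaussian edge weights in \cite{YG26,HTY26}. All these works observe every feature. To our knowledge, adaptive reading of features has not been analyzed in these models.

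The closest adaptive results concern other problems. Basu et al.\ \cite{BMOT26} show that neighborhood queries to a sublinear set of uncertain nodes can complete exact community recovery. Malloy and Nowak \cite{MN11} show that finding $s$ anomalous streams needs about $(\log s)/D$ samples per stream, where $D$ is the divergence of the normal law from the anomalous one. Our impostors are anomalous streams with $D=I$. However, each impostor also leaves two nodes without a partner, and the features of those nodes point toward it. We show that this raises the rate from $I$ to exactly $I+I_{2/3}$.

Our algorithm starts from the $k$-core estimator \cite{CKMP19,GRS22}, in the form proved in \cite{YC24}, and from the common-neighbor score of seeded matching (see, e.g., \cite{FN26}). Its analysis uses a Chernoff bound of Gallager's type \cite{Gal65}. Our converse uses a weighted form of the sequential proof of Br\'egman's theorem \cite{Rad97,CK09}. That proof reveals a matching in random order. Here the algorithm chooses the order, so we prove a version that holds for every order (Lemma~\ref{lem:bregman}).

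\subsection{Notation}
Let $p_{1*}=p_{11}+p_{10}$ and $p_{*1}=p_{11}+p_{01}$. For a partial matching $\mu$, the intersection graph $H_\mu$ joins $u,v$ in the domain of $\mu$ when $A_{uv}=B_{\mu(u)\mu(v)}=1$. Put $H=H_{\pi_*}$, and write $|G|$ for the number of edges of a graph $G$. Let $\varphi_v$ be the $\mathcal N(0,v)$ density, and set
\[
\nu=1-\rho^2,\qquad P(y|x)=\varphi_\nu(y-\rho x),\qquad \iota(x,y)=\log\frac{P(y|x)}{\varphi_1(y)},\qquad I=\frac12\log\frac1\nu .
\]
A subscript $t$ on a function of coordinates, as in $\iota_t(x_u,y_v)$, denotes its sum over the first $t$ coordinates. Logarithms are natural, and w.h.p.\ means with probability $1-o(1)$.

\section{Main Result}
Fix $\rho\in(0,1)$, $a\in(0,1)$ and $\alpha\in(0,1]$, and assume that
\begin{equation}\label{eq:regime}
\lambda:=np_{11}=(a+o(1))\log n,\qquad \theta:=\frac{p_{1*}p_{*1}}{p_{11}}=n^{-\alpha+o(1)},\qquad \frac{p_{10}p_{01}}{p_{1*}p_{*1}}=n^{-o(1)}.
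\end{equation}
In the subsampling model this says that the parent density is $p=n^{-\alpha+o(1)}$, that $nps^2\sim a\log n$, and that $1-s=n^{-o(1)}$. Put $b=1-a$, assume that $2b/\alpha$ is not an integer, and define
\begin{equation}
j=\lfloor 2b/\alpha\rfloor,\qquad \eta=2b-j\alpha\in(0,\alpha),\qquad m=ne^{-\lambda},\qquad N=m\frac{\lambda^j}{j!}.
\end{equation}
W.h.p.\ $H$ has $(1+o(1))m$ isolated nodes and $(1+o(1))N$ nodes of degree $j$. Note that
\begin{equation}\label{eq:jpos}
\eta<b<j\alpha\quad\text{if } j\ge1 .
\end{equation}
The Augustin information of order $2/3$ \cite{Csi95,Nak19} of one coordinate is
\begin{equation}\label{eq:F}
I_{2/3}=\min_{v>0}F(v),\qquad F(v)=\frac{\rho^2}{2v+\nu}+\frac12\log\frac{(2v+\nu)^3}{27v^2\nu}.
\end{equation}
The minimizer $\sigma^2$ is the positive root of $2v^2-(1+\rho^2)v-\nu^2=0$. Finally, let
\begin{equation}
T_*=\frac{\eta\log n}{I+I_{2/3}} .
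\end{equation}

\begin{theorem}[Achievability]\label{thm:ach}
Assume \eqref{eq:regime}, and suppose that $j\ge1$ or $\rho\le1/3$. There is a constant $d_0(\rho)$ with the following property. If $d\ge d_0\log n$, then for every $\epsilon>0$ some algorithm makes at most $(2+\epsilon)NT_*$ queries and succeeds w.h.p.
\end{theorem}

\begin{remark}\label{rem:gap}
If $j=0$ and $\rho>1/3$, Step 1 of Algorithm~\ref{alg} followed by the estimator of \cite{DCK19} uses $(2+\epsilon)N\eta(\log n)/I$ queries. For small $\epsilon$ this is less than twice the lower bound below.
\end{remark}

\begin{theorem}[Impossibility]\label{thm:imp}
Assume \eqref{eq:regime}, and let $d$ and $\epsilon>0$ be arbitrary. For any algorithm, w.h.p.\ either $\hat\pi\ne\pi_*$, or
\[
t(u)+t'(\pi_*(u))>(2-\epsilon)T_*
\]
for all but $\epsilon N$ of the nodes $u$ of degree $j$ in $H$. Consequently, an algorithm that makes at most $(2-\epsilon)NT_*$ queries succeeds with probability $o(1)$.
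\end{theorem}

\begin{remark}
Take $\alpha=1$. For $a<1/2$ the optimal number of queries is asymptotic to $2(1-2a)\lambda m(\log n)/(I+I_{2/3})$, and almost all queries go to nodes of degree one. For $a>1/2$ and $\rho\le1/3$ it is asymptotic to $4(1-a)m(\log n)/(I+I_{2/3})$, and almost all go to isolated nodes. In comparison, the procedure of \cite{YC24} reads every node of degree less than $k$, where $k\to\infty$. The number of these nodes exceeds $N\log^c n$ for every constant $c$.
\end{remark}

\begin{corollary}[Gaussian databases]\label{cor}
Both theorems hold for $\mathbf p=(0,0,0,1)$, with $m=N=n$, $j=0$ and $\eta=2$. Thus, for $\rho\le1/3$ and $d\ge d_0\log n$, the optimal average depth for exact matching is $(2+o(1))(\log n)/(I+I_{2/3})$.
\end{corollary}

Reading all nodes to a common depth requires depth $(2+o(1))(\log n)/I$ \cite{DCK19}. As $\rho\to0$ we have $I_{2/3}=\frac23I+O(\rho^4)$, so the ratio of the two costs tends to $3/5$.

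\section{Proof of Theorem \ref{thm:ach}}
\subsection{Algorithm and outline of proof}
The algorithm forms tentative pairs and then repairs the wrong ones. The repair uses a tilted version of the channel $P$. Define
\[
h(x)=-3\log\int P(y|x)^{2/3}\varphi_{\sigma^2}(y)^{1/3}dy,\qquad
W(y|x)=\big(e^{h(x)}P(y|x)^2\varphi_{\sigma^2}(y)\big)^{1/3},\qquad
\kappa(x,y)=\log\frac{W(y|x)}{\varphi_{\sigma^2}(y)} .
\]

\begin{lemma}\label{lem:tilt}
Let $x\sim\mathcal N(0,1)$.
\begin{itemize}
\item[(a)] $\E h(x)=I_{2/3}<I$. If $\rho\le1/3$, then $I-I_{2/3}\ge-\log(1-\rho^4)$.
\item[(b)] $\E e^{\kappa(x,y)}=1$ for every fixed $y$.
\item[(c)] $\int e^{-\kappa(x,y)/2}P(y|x)\,dy=e^{-h(x)/2}$.
\item[(d)] Let $y\sim W(\cdot|x)$, $I_W=\E\kappa(x,y)$ and $D=\E\log\frac{W(y|x)}{P(y|x)}$. Then $I_W,D\ge0$ and $2D+I_W=I_{2/3}$.
\end{itemize}
\end{lemma}

Fix $\epsilon\in(0,1]$. Put $T=\lceil(1+\epsilon)T_*\rceil$ and $\gamma=\epsilon\eta/4$. Choose a constant $\delta>0$ with $2\delta\le I-I_{2/3}$ that is small enough to give
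\begin{equation}\label{eq:delta}
T(I+I_{2/3}-2\delta)\ge(\eta+2\gamma)\log n .
\end{equation}
A pair $(u,v)$, with $u$ in $G_1$ and $v$ in $G_2$, \emph{passes} if
\[
\iota_T(x_u,y_v)\ge T(I-\delta)\qquad\text{and}\qquad h_T(x_u),\,h_T(y_v)\ge T(I_{2/3}-\delta).
\]

To \emph{open} a node is to read it to depth $T'=\lfloor d_0\log n\rfloor$. Two opened nodes $u,v$ are matched permanently as soon as $\iota_{T'}(x_u,y_v)\ge0$. By the Bhattacharyya bound, we can choose $d_0(\rho)$ so that $T'\ge T$ and this test errs on each pair with probability at most $n^{-3}$. An opened node that is not yet matched is an \emph{orphan}.

\begin{algorithm}[h]
\caption{Exact matching with few feature queries}\label{alg}
\begin{algorithmic}[1]
\STATE Compute the $k$-core estimator $(M,\mu)$. For unmatched $u,v$, let $w(u,v)=|\{z\in M:A_{uz}=B_{v\mu(z)}=1\}|$. Match all pairs with $w>j$. Let $J,J'$ be the remaining nodes of $G_1,G_2$.
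\STATE Read all nodes of $J$ and $J'$ to depth $T$. If $j\ge1$, a \emph{link} is a pair in $J\times J'$ with $w=j$. If $j=0$, a link is a pair in $J\times J'$ that passes.
\STATE Declare a link \emph{tentative} if it passes and shares no endpoint with another link. Open all nodes of $J$ and $J'$ that are in no tentative pair.
\STATE For $i=1,\dots,\lceil b/\gamma\rceil$, run phase $i$ with $K_i=n^{b-i\gamma}$. While some tentative pair $(u,v)$ has $\kappa_T(x_u,y_{v'})\ge\log K_i$ for an orphan $v'$ of $G_2$, or $\kappa_T(y_v,x_{u'})\ge\log K_i$ for an orphan $u'$ of $G_1$, dissolve that pair and open $u$ and $v$.
\STATE Output the matched pairs and the remaining tentative pairs.
\end{algorithmic}
\end{algorithm}

The idea is as follows. Step 3 produces at most about $n^\eta e^{-TI}$ wrong pairs, and a wrong pair typically leaves an orphan on each side. When there are far fewer than $K$ orphans, we can afford a test with false-alarm probability $1/K$ per orphan. A wrong pair escapes this test on one side with probability at most about $(Ke^{-TI_{2/3}})^{1/2}$. So at most about $Kn^\eta e^{-T(I+I_{2/3})}$ wrong pairs escape on both sides. For $T>T_*$ this is polynomially smaller than $K$, and we can lower $K$ and repeat.

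\subsection{$k$-core matching}
In the rest of this section we label $G_2$ so that $\pi_*$ is the identity. Let $k=\max\{\lambda/(\log\lambda)^2,\ \log n/(\log\log n)^2\}$. The $k$-core estimator is a largest partial matching $\mu$ such that $H_\mu$ has minimum degree at least $k$.

\begin{lemma}[Lemma V.2 in \cite{YC24}]\label{lem:core}
If $\theta=O(e^{-(\log\log n)^3})$, then w.h.p.\ the domain $M$ of the $k$-core estimator is the $k$-core of $H$, and the estimator agrees with $\pi_*$ on $M$.
\end{lemma}

Let $L=\{u:\deg_H(u)\le2k\}$. For a sequence $u_0,\dots,u_r$, a \emph{witness} of step $i$ is a node $z$ outside the sequence with $A_{u_{i-1}z}=B_{u_iz}=1$.

\begin{lemma}\label{lem:graph}
For each fixed $r_0$, the following statements hold w.h.p.
\begin{itemize}
\item[(a)] $[n]\setminus M\subset L$ and $|L|\le n^{b+o(1)}$.
\item[(b)] Step 1 makes no error, so $J'=J$. Moreover $|J|=(1+o(1))N$, and $w(u,u)=j$ for all but $o(N)$ nodes of $J$.
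\item[(c)] For $1\le r\le r_0$, at most $n^{b+r(b-j\alpha)+o(1)}$ sequences of distinct nodes $u_0,\dots,u_r\in L$ have at least $j$ witnesses at every step.
\item[(d)] Let $j\ge1$ and $2\le r\le r_0$. No cycle $u_0,\dots,u_r=u_0$ on $r$ distinct nodes of $L$ has witness sets $Z_1,\dots,Z_r$ for its steps with $|Z_i|=j$ and $|\bigcap_iZ_i|<j$.
\end{itemize}
\end{lemma}

\subsection{Database matching}
\begin{IEEEproof}[Proof of Theorem \ref{thm:ach}]
Take $r_0=\lceil1/\gamma\rceil$ and condition on graphs that satisfy Lemmas~\ref{lem:core} and~\ref{lem:graph}. The pairs $(x_u,y_u)$ remain independent. W.h.p.\ the test at depth $T'$ is correct for all $n^2$ pairs.

\emph{1) Chains.} A \emph{chain} is a sequence as in Lemma~\ref{lem:graph}(c) in which every pair $(u_{i-1},u_i)$ passes. For fixed $x$ and standard Gaussian $y$, we have $\P(\iota_T(x,y)\ge t)\le e^{-t}$. Integrating out the nodes from $u_r$ backward shows that all $r$ pairs pass with probability at most $e^{-rT(I-\delta)}$. Since $I-\delta\ge(I+I_{2/3})/2$,
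\begin{equation}\label{eq:ratio}
n^{b-j\alpha}e^{-T(I-\delta)}\le n^{b-j\alpha-(1+\epsilon)\eta/2}\le n^{-2\gamma}.
\end{equation}
So the expected number of chains with $r$ steps is at most $n^{b-2\gamma r+o(1)}$. W.h.p.\ no chain has $r_0$ steps.

Call a chain \emph{$K$-hidden} if $\kappa_T(x_{u_0},y_{u_0})<\log K$ and $\kappa_T(y_{u_r},x_{u_r})<\log K$. The vectors $y_{u_0}$ and $x_{u_r}$ play no role in the passing conditions. Condition on all other vectors, and suppose that all $r$ pairs pass. By Lemma~\ref{lem:tilt}(c) and Markov's inequality, each of the two inequalities then has probability at most $K^{1/2}e^{-T(I_{2/3}-\delta)/2}$, and they are independent. By \eqref{eq:ratio} and \eqref{eq:delta}, the expected number of $K$-hidden chains is at most
\begin{equation}\label{eq:hidden}
Kn^{\eta+o(1)}e^{-T(I+I_{2/3}-2\delta)}\le Kn^{-2\gamma+o(1)} .
\end{equation}
Let $\mathcal C_0$ be the set of all chains and let $K_0=n^b$. For $i\ge1$, let $\mathcal C_i$ be the set of $K_i$-hidden chains. We have shown that
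\begin{equation}\label{eq:Ci}
\E|\mathcal C_i|\le K_in^{-2\gamma+o(1)}\qquad(i\ge0).
\end{equation}

\emph{2) There are no cycles.} Draw an arc $u\to v$ for each wrong tentative pair $(u,v)$. These arcs form disjoint paths and cycles. As no chain has $r_0$ steps, each has at most $r_0$ nodes.

Let $j\ge1$ and consider a cycle through $u$. Each arc has $j$ witnesses in $M$. By Lemma~\ref{lem:graph}(d) they are the same $j$ nodes for all arcs. Then $w(u,u)\ge j$, so $(u,u)$ is a link. This link shares an endpoint with a tentative pair, which is a contradiction.

Let $j=0$. The Mehler kernel $e^{\iota}$ has eigenvalues $1,\rho,\rho^2,\dots$ on Gaussian $L^2$. Hence, for a cycle on $r\ge2$ nodes,
\[
\E\prod_{i=1}^re^{\iota_T(x_{u_{i-1}},y_{u_i})}=(1-\rho^{2r})^{-T}\le(1-\rho^4)^{-rT/2}.
\]
By Lemma~\ref{lem:tilt}(a) and \eqref{eq:delta}, all $r$ pairs pass with probability at most $e^{-rT(I+I_{2/3}-2\delta)/2}\le n^{-r(b+\gamma)}$. A union bound over $L^r$ excludes cycles w.h.p.

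\emph{3) The output is correct.} At any time, consider a maximal path $u_0\to\dots\to u_r$. Node $u_0$ of $G_2$ is in no tentative pair, so it is open, while its true partner is not open. Hence it is an orphan. The same holds for node $u_r$ of $G_1$. Conversely, the true partner of any orphan is in a wrong tentative pair, so every orphan is an end of such a path.

By the stopping rule in Step 4, every maximal path at the end of phase $i$ belongs to $\mathcal C_i$. In the last phase $K_i\le1$, so $\mathcal C_i$ is empty w.h.p.\ by \eqref{eq:Ci}. Thus no wrong pair and no orphan remains, and $\hat\pi=\pi_*$.

\emph{4) The cost.} Step 2 uses $2|J|T=(2+2\epsilon+o(1))NT_*$ queries. Since $T'=O(T_*)$, it suffices to show that w.h.p.\ only $o(N)$ nodes are opened.

By Lemma~\ref{lem:graph}(b) and the law of large numbers, $(u,u)$ is a passing link for all but $o(N)$ nodes of $J$. The number of wrong links is $o(m)$. For $j\ge1$ this follows from Lemma~\ref{lem:graph}(c) with $r=1$ and from $\eta<b$. For $j=0$ it follows from the bound on $|\mathcal C_0|$. So Step 3 opens $o(N)$ nodes, and dissolving wrong pairs opens $o(N)$ more.

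It remains to count the correct pairs $(z,z)$ dissolved in phase $i$. Paths only break into subpaths, so the orphan responsible lies on a chain of $\mathcal C_{i-1}$ that avoids $z$. The features of $z$ are independent of those on that chain. By Lemma~\ref{lem:tilt}(b), a given node of the chain triggers the test on $z$ with conditional probability at most $2/K_i$. The expected count is therefore at most
\[
2(r_0+1)|L|\,\E|\mathcal C_{i-1}|/K_i\le n^{b-\gamma+o(1)}=o(N).
\]
The number of phases is bounded. Rescaling $\epsilon$, and aborting if the budget is exceeded, completes the proof.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:imp}}
We may assume that $d$ is as large as needed, since the algorithm can ignore extra coordinates. We may also fix its random coins, since all bounds below are uniform over algorithms.

Fix $\epsilon\in(0,1)$ and integers $T_1,T_2\ge0$ with
\begin{equation}\label{eq:shape}
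T_1+T_2\le2(1-\epsilon)T_* .
\end{equation}
Put $T_0=\min(T_1,T_2)$ and $\bar T=\max(T_1,T_2)$. Call $u$ \emph{shallow} if $\deg_H(u)=j$, $t(u)\le T_1$ and $t'(\pi_*(u))\le T_2$. Let $\mathcal E$ be the event that $\hat\pi=\pi_*$ and at least $\epsilon N$ nodes are shallow.

\begin{lemma}\label{lem:A}
If $j=0$ and $T_0I\le(1-\epsilon)b\log n$, then $\P(\mathcal E)=o(1)$.
\end{lemma}

\begin{lemma}\label{lem:B}
If $j\ge1$ or $T_0I>(1-\epsilon)b\log n$, then $\P(\mathcal E)=o(1)$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:imp}]
Suppose that more than $\epsilon N$ nodes of degree $j$ have $t(u)+t'(\pi_*(u))\le(2-\epsilon)T_*$. Round both depths up to multiples of $\lfloor\epsilon T_*/4\rfloor$. There are $O(\epsilon^{-2})$ possible rounded pairs $(T_1,T_2)$, each with sum at most $(2-\epsilon/2)T_*$. One of them is shared by $\Omega(\epsilon^3N)$ nodes. Apply the two lemmas to each rounded pair, with a smaller constant in place of $\epsilon$, and take a union bound. This proves the first statement. The second follows because $H$ has $(1+o(1))N$ nodes of degree $j$.
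\end{IEEEproof}

Both lemmas compare the model with one in which some nodes have no partner. Let $\Lambda=p_{11}p_{00}/(p_{10}p_{01})$, which exceeds $1$ for large $n$. For a partial matching $\mu$, define
\[
R_\mu(A,B)=p_{00}^{\binom n2}\Big(\frac{p_{10}}{p_{00}}\Big)^{|G_1|}\Big(\frac{p_{01}}{p_{00}}\Big)^{|G_2|}\Lambda^{|H_\mu|}.
\]
For a permutation $\pi$, $R_\pi$ is the law of $(A,B)$ given $\pi_*=\pi$. This is the likelihood formula used in \cite{CK17,YC24}.

\begin{lemma}\label{lem:mass}
If $\mu$ matches $n-K$ nodes and $K\le m$, then $\sum_{A,B}R_\mu(A,B)\le e^{-K\lambda+o(K)}$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:A}]
Here $N=m$ and shallow nodes are isolated. By Chebyshev's inequality, w.h.p.\ all but $o(m)$ isolated nodes satisfy
\begin{equation}\label{eq:small}
\iota_{T_0}(x_u,y_{\pi_*(u)})\le(1-\epsilon/2)b\log n .
\end{equation}
So, up to probability $o(1)$, the event $\mathcal E$ provides a set $U$ of $K=\lceil\epsilon m/2\rceil$ shallow nodes that satisfy \eqref{eq:small}.

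Fix $\pi_*=\pi$ and $U$, and let $\mu$ be the restriction of $\pi$ to $[n]\setminus U$. Let $Q_\mu$ be the finite measure under which the graphs have weight $R_\mu$, the features paired by $\mu$ are correlated, and all other features are independent standard Gaussians.

Consider the event that $\hat\pi=\pi$ and all nodes of $U$ are shallow and satisfy \eqref{eq:small}. For each pair $(u,\pi(u))$ with $u\in U$, this event depends on only $T_0$ coordinates of one of the two vectors. On this event $R_\pi=R_\mu$. Its probability is therefore at most $n^{(1-\epsilon/2)bK}Q_\mu(\hat\pi=\pi)$.

For fixed $\mu$, the events $\{\hat\pi=\pi\}$ are disjoint. There are $\binom nK n!/K!$ choices of $\mu$, and each $\pi$ has prior probability $1/n!$. Lemma~\ref{lem:mass} gives
\[
\P(\mathcal E)\le o(1)+\frac{n^K}{K!^2}e^{-K\lambda+o(K)}n^{(1-\epsilon/2)bK}
\le o(1)+\Big(\frac{e^{2+o(1)}m\,n^{(1-\epsilon/2)b}}{K^2}\Big)^K=o(1).
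\]
\end{IEEEproof}

\section{Analysis of hidden wrong pairs}
This section proves Lemma~\ref{lem:B}. We reveal to the algorithm a matching that is correct except for $K$ wrong pairs, chosen to look like correct ones. We then show that it cannot find all of them while leaving a constant fraction of the pairs shallow.

\subsection{Choosing the wrong pairs}
Since $I_W\le I$, Lemma~\ref{lem:tilt}(d) and \eqref{eq:shape} give
\begin{equation}\label{eq:B1}
T_0I+(T_1+T_2)D+\bar TI_W\le\tfrac12(T_1+T_2)(I+I_{2/3})\le(1-\epsilon)\eta\log n .
\end{equation}
It follows that
\begin{equation}\label{eq:B2}
\bar T(D+I_W)\le(1-\epsilon)b\log n .
\end{equation}
For $j\ge1$ this uses $\eta<b$. For $j=0$ it uses $\eta=2b$ and the hypothesis on $T_0$. In this section put $\gamma=\epsilon/20$, $\xi=\gamma\min(\eta,b)$, and
\[
\Gamma=e^{\bar TI_W}n^\xi,\qquad \Psi=e^{\bar TD}n^\xi,\qquad \Phi=e^{T_0I+(T_1+T_2)D}n^{3\xi},\qquad K=\lceil\Gamma n^\xi\rceil .
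\]
By \eqref{eq:B1} and \eqref{eq:B2},
\begin{equation}\label{eq:slack}
K\Phi\le n^{\eta-15\xi+o(1)},\qquad K\Psi\le n^{b-17\xi+o(1)} .
\end{equation}

Let $V$ be a uniform set of $n_0=\lceil n/\log^2n\rceil$ nodes of $G_1$, independent of the data and of the algorithm. Write $\bar u=\pi_*(u)$, and let
\[
\bar w(u,v)=|\{z\notin V:A_{uz}=B_{v\bar z}=1\}|,\qquad m_0=n_0e^{-\lambda},\qquad N_0=m_0\frac{\lambda^j}{j!},\qquad \Sigma=m_0^2\frac{(np_{10}p_{01})^j}{j!}=n^{\eta+o(1)} .
\]

A \emph{candidate} is an ordered pair $\tau=(u,v)$ of distinct nodes of $V$ that are isolated in $H$. It represents the wrong pair $(u,\bar v)$, which leaves $\bar u$ and $v$ without partners. Define
\[
\Delta_0=\iota_{T_0}(x_u,y_{\bar v}),\qquad
\Delta_1=\sum_{t\le T_1}\log\frac{W(y_{\bar u,t}|x_{u,t})}{P(y_{\bar u,t}|x_{u,t})},\qquad
\Delta_2=\sum_{t\le T_2}\log\frac{W(x_{v,t}|y_{\bar v,t})}{P(x_{v,t}|y_{\bar v,t})} .
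\]
Let $\widetilde\P$ be the law of the features multiplied by the density $e^{\Delta_0+\Delta_1+\Delta_2}$. Under $\widetilde\P$, the first $T_1$ coordinates of $x_u$ and the first $T_2$ coordinates of $y_{\bar v}$ have the joint law of a correct pair. The corresponding coordinates of $y_{\bar u}$ and $x_v$ are generated from them through $W$.

Set $g_\tau=e^{\Delta_0+\Delta_1+\Delta_2}$ if $\bar w(u,\bar v)=j$ and
\begin{equation}\label{eq:typ}
\Delta_0\le T_0I+\xi\log n,\quad \Delta_i\le T_iD+\xi\log n\ \ (i=1,2),\quad \kappa_{T_1}(x_u,y_{\bar u})\le\log\Gamma,\quad \kappa_{T_2}(y_{\bar v},x_v)\le\log\Gamma .
\end{equation}
Set $g_\tau=0$ otherwise, and also when $\tau$ is not a candidate. By Chebyshev's inequality, \eqref{eq:typ} has $\widetilde\P$-probability $1-o(1)$. For $i=1,2$, define $\ell_i=e^{\kappa_{T_i}}\one(\kappa_{T_i}\le\log\Gamma)$.

\begin{lemma}\label{lem:select}
On an event of probability $1-o(1)$, one can draw a random set $\mathcal W$ of $K$ node-disjoint candidates with the following properties.
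\begin{itemize}
\item[(a)] Given the data, $\pi_*$ and $V$, each set $\mathcal W$ is drawn with probability at most $e^{o(K)}K!\,\Sigma^{-K}\prod_{\tau\in\mathcal W}g_\tau$.
\item[(b)] W.h.p., for every $(u,v)\in\mathcal W$,
\begin{equation}\label{eq:balance}
\sum_{(u',v')\in\mathcal W}\ell_1(x_{u'},y_{\bar u})\le(1+3\gamma)K,\qquad
\sum_{(u',v')\in\mathcal W}\ell_2(y_{\bar v'},x_v)\le(1+3\gamma)K .
\end{equation}
\end{itemize}
\end{lemma}

\subsection{Searching for the wrong pairs}
The next lemma is deterministic. It is needed because each wrong pair that the algorithm finds gives information about the others.

\begin{lemma}\label{lem:bregman}
Let $|O|=K$ and $\ell:\mathcal U\times O\to[0,\Gamma]$. One can assign to each history $(u_1,o_1,\dots,u_{s-1},o_{s-1},u_s)$ a subprobability distribution $q_s$ on $O$ so that the following holds. If $o_1,\dots,o_K$ are distinct and $\sum_{s=1}^K\ell(u_s,o)\le(1+3\gamma)K$ for every $o\in O$, then
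\[
\prod_{s=1}^K\ell(u_s,o_s)\le e^{\Gamma/\gamma}\Big(\frac{(1+4\gamma)K}{e}\Big)^K\prod_{s=1}^Kq_s(o_s).
\]
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:B}]
\emph{1) The revealed matching.} Draw $\mathcal W$ as in Lemma~\ref{lem:select}. For $(u,v)\in\mathcal W$, set $\mu(u)=\bar v$ and leave $\mu(v)$ undefined. Set $\mu=\pi_*$ elsewhere. We call $v$ and $\bar u$ the orphans of the wrong pair $(u,\mu(u))$. Let $\omega=\{(u,\bar u,v):(u,v)\in\mathcal W\}$. The pair $(\mu,\omega)$ determines $(\pi_*,\mathcal W)$.

A \emph{slot} is a pair $(u,\mu(u))$ with $u\in V$ and $\bar w(u,\mu(u))=j$. The slots are determined by $(A,B,V,\mu)$, and every wrong pair is a slot.

The \emph{view} consists of $A$, $B$, an independent array of standard Gaussian noise, and the following \emph{initial coordinates}:
\begin{itemize}
\item the first $T_1$ coordinates of $x_u$ and the first $T_2$ coordinates of $y_{\mu(u)}$, for each pair of $\mu$;
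\item the first $T_1$ coordinates of each orphan of $G_2$, and the first $T_2$ coordinates of each orphan of $G_1$.
\end{itemize}
For fixed $(\mu,\omega)$, we can generate all later coordinates from the view with their correct conditional law. Orphans take theirs from the noise. A correct pair uses its initial coordinates and its own noise. A wrong pair uses the features of its two orphans and its own noise.

We can therefore run the algorithm from $\mu$ and the view, provided that we \emph{inspect} a slot when the algorithm first reads past its initial coordinates. An inspection tells us whether the slot is wrong and, if so, names its two orphans. When the algorithm stops, we also inspect, in a fixed order, the uninspected slots on which $\hat\pi$ disagrees with $\mu$. On $\mathcal E$, all $K$ wrong pairs are inspected.

Since $n_0p_{11}\to0$, w.h.p.\ $(1+o(1))N_0$ nodes $u\in V$ have $\bar w(u,\bar u)=j$. Since $V$ is independent of the run, on $\mathcal E$ it w.h.p.\ contains at least $(\epsilon-o(1))N_0$ shallow nodes. W.h.p.\ only $o(N_0)$ of these have an $H$-neighbor in $V$, and the others have $\bar w(u,\bar u)=j$. A correct slot at a shallow node is not inspected on $\mathcal E$. Also $K=o(N_0)$ by \eqref{eq:slack}. So, up to probability $o(1)$, on $\mathcal E$ there are at most $S=\lfloor(1-\epsilon/2)N_0\rfloor$ inspections.

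Fix $V$. Given $\mu$ and the view, let $\Omega$ be the set of those $\omega$ for which all $K$ wrong pairs are slots, all are found within $S$ inspections, and \eqref{eq:balance} holds. It suffices to show that, uniformly in $V$, the probability that $\mathcal W$ is drawn and $\omega\in\Omega$ is $o(1)$.

\emph{2) Change of measure.} Let $Q_\mu$ be the following finite measure on views. The graphs have weight $R_\mu$. The initial coordinates of every pair of $\mu$ have the law of a correct pair. The initial coordinates of the orphans are independent $\mathcal N(0,\sigma^2)$, and the noise is standard Gaussian. This measure does not depend on $\omega$.

Fix $(\pi,\mathcal W)$, and let $(\mu,\omega)$ correspond to it. Suppose that all $g_\tau$ with $\tau\in\mathcal W$ are positive. Then the nodes of $\mathcal W$ are isolated in $H_\pi$, and each wrong pair has $j$ neighbors outside $V$ in $H_\mu$. Hence $|H_\mu|\ge|H_\pi|+jK$, and so $R_\pi\le\Lambda^{-jK}R_\mu$. Together with the description of $\widetilde\P$ and the identity $W=e^\kappa\varphi_{\sigma^2}$, this gives the following inequality between measures on views:
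\begin{equation}\label{eq:com}
\prod_{\tau\in\mathcal W}g_\tau\;d\P(\,\cdot\,|\pi_*=\pi)\le\Lambda^{-jK}\,\Pi(\omega)\,dQ_\mu,\qquad
\Pi(\omega):=\prod_{(u,o',o)\in\omega}\ell_1(x_u,y_{o'})\,\ell_2(y_{\mu(u)},x_o).
\end{equation}

\emph{3) Counting successful searches.} Fix $\mu$ and the view. Each $\omega\in\Omega$ is determined by the answers to its inspections. List its wrong pairs $u_1,\dots,u_K$ in the order in which they are found, with orphans $(o'_s,o_s)$. Apply Lemma~\ref{lem:bregman} to $\ell_1$ and to $\ell_2$, and call the resulting rules $q'_s$ and $q_s$. Since $\Gamma=o(K)$,
\[
\Pi(\omega)\le e^{o(K)}\Big(\frac{(1+4\gamma)K}e\Big)^{2K}\prod_{s=1}^Kq'_s(o'_s)\,q_s(o_s).
\]
There are at most $\binom SK$ choices for the positions at which an inspection answers ``wrong''. Once these positions are fixed, $u_s$ is determined by the earlier orphans $(o'_i,o_i)_{i<s}$. So, for fixed positions, the last product sums to at most one. Therefore
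\begin{equation}\label{eq:count}
\sum_{\omega\in\Omega}\Pi(\omega)\le e^{o(K)}\binom SK\Big(\frac{(1+4\gamma)K}e\Big)^{2K}.
\end{equation}

\emph{4) Conclusion.} There are at most $\binom{n_0}Kn!/K!$ choices of $\mu$, and each $\pi$ has prior probability $1/n!$. Combining Lemma~\ref{lem:select}(a), \eqref{eq:com}, \eqref{eq:count} and Lemma~\ref{lem:mass}, we obtain
\[
\P(\omega\in\Omega)\le e^{o(K)}\binom{n_0}K\Big(\frac{e^{-\lambda}}{\Sigma\Lambda^j}\Big)^K\binom SK\Big(\frac{(1+4\gamma)K}e\Big)^{2K}
\le e^{o(K)}\Big(\frac{(1+4\gamma)^2m_0S}{\Sigma\Lambda^j}\Big)^K .
\]
Since $np_{10}p_{01}\Lambda=\lambda p_{00}$ and $p_{00}\to1$, we have $\Sigma\Lambda^j=(1+o(1))m_0N_0$. The bound is thus at most
\[
e^{o(K)}\big((1+\epsilon/5)^2(1-\epsilon/2)\big)^K\le e^{-\epsilon K/10+o(K)} .
\]
This tends to zero because $K\ge n^\xi$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor}]
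Take $\lambda=0$, $b=1$ and $j=0$, and read $j\alpha$ as $0$ and every $j$th power as $1$. In Section III, skip Step 1 and take $M=\varnothing$ and $L=J=[n]$. In Sections IV and V, let $R_\mu$ be the unit mass on the pair of empty graphs. The graph estimates become trivial, and the rest of both proofs is unchanged.
\end{IEEEproof}

\section{Conclusion and open problems}
We determined how many feature coordinates must be read to complete an exact matching, and which nodes they must come from. In the threshold \eqref{eq:YC}, edges and features trade off linearly. With adaptive reading, the cost is proportional to $e^{-np_{11}}$ up to logarithmic factors. Three questions remain.
\begin{itemize}
\item \textbf{Strong features when $j=0$:} For $\rho>1/3$ we have only the bounds of Remark~\ref{rem:gap} and Theorem~\ref{thm:imp}. The restriction is used only to exclude cycles of wrong pairs, which leave no orphans. Do such cycles change the constant when $\rho$ is close to one?
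\item \textbf{Arbitrary access to coordinates:} If coordinates can be skipped, one may read a coordinate of $y_v$ only when that of $x_u$ is large. What is the optimal constant in that model?
\item \textbf{Short feature vectors:} Algorithm~\ref{alg} reads $o(N)$ nodes to depth $d_0\log n$. Is the same cost achievable for every $d$ above the threshold \eqref{eq:YC}?
\end{itemize}

\begin{thebibliography}{99}
\bibitem{PG11} P. Pedarsani and M. Grossglauser, ``On the privacy of anonymized networks,'' in \emph{Proc. KDD}, 2011.
\bibitem{YC24} J. Yang and H. W. Chung, ``Exact graph matching in correlated Gaussian-attributed Erd\H{o}s-R\'enyi model,'' arXiv:2407.12604, 2024.
\bibitem{CK17} D. Cullina and N. Kiyavash, ``Exact alignment recovery for correlated Erd\H{o}s-R\'enyi graphs,'' arXiv:1711.06783, 2017.
\bibitem{WXY22} Y. Wu, J. Xu, and S. H. Yu, ``Settling the sharp reconstruction thresholds of random graph matching,'' \emph{IEEE Trans. Inf. Theory}, 2022.
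\bibitem{DCK19} O. E. Dai, D. Cullina, and N. Kiyavash, ``Database alignment with Gaussian features,'' in \emph{Proc. AISTATS}, 2019.
\bibitem{DCK23} O. E. Dai, D. Cullina, and N. Kiyavash, ``Gaussian database alignment and Gaussian planted matching,'' arXiv:2307.02459, 2023.
\bibitem{YC25} J. Yang and H. W. Chung, ``Exact matching in correlated networks with node attributes for improved community recovery,'' arXiv:2501.02851, 2025.
\bibitem{YG26} M. H. A. Yarandi and L. Ganassali, ``Sharp statistical thresholds for attributed Gaussian graph matching,'' arXiv:2603.23305, 2026.
\bibitem{HTY26} D. Huang, C. Tian, and P. Yang, ``Attributed network alignment: Statistical limits and efficient algorithm,'' arXiv:2604.04365, 2026.
\bibitem{BMOT26} S. Basu, M. Mukherjee, L. Oettershagen, and S. Thejaswi, ``Query-limited community recovery in stochastic block models,'' arXiv:2606.02055, 2026.
\bibitem{MN11} M. Malloy and R. Nowak, ``On the limits of sequential testing in high dimensions,'' arXiv:1105.4540, 2011.
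\bibitem{CKMP19} D. Cullina, N. Kiyavash, P. Mittal, and H. V. Poor, ``Partial recovery of Erd\H{o}s-R\'enyi graph alignment via $k$-core alignment,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 2019.
\bibitem{GRS22} J. Gaudio, M. Z. R\'acz, and A. Sridhar, ``Exact community recovery in correlated stochastic block models,'' in \emph{Proc. COLT}, 2022.
\bibitem{FN26} N. Fraiman and M. Nisenzon, ``Exact recovery for seeded graph matching,'' arXiv:2602.06832, 2026.
\bibitem{Gal65} R. G. Gallager, ``A simple derivation of the coding theorem and some applications,'' \emph{IEEE Trans. Inf. Theory}, 1965.
\bibitem{Rad97} J. Radhakrishnan, ``An entropy proof of Bregman's theorem,'' \emph{J. Combin. Theory Ser. A}, 1997.
\bibitem{CK09} B. Cuckler and J. Kahn, ``Entropy bounds for perfect matchings and Hamiltonian cycles,'' \emph{Combinatorica}, 2009.
\bibitem{Csi95} I. Csisz\'ar, ``Generalized cutoff rates and R\'enyi's information measures,'' \emph{IEEE Trans. Inf. Theory}, 1995.
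\bibitem{Nak19} B. Nakibo\u{g}lu, ``The Augustin capacity and center,'' \emph{Probl. Inf. Transm.}, 2019.
\end{thebibliography}

\appendices
\section{Proof of Lemma \ref{lem:tilt}}
\begin{IEEEproof}
A Gaussian integral gives
\[
h(x)=\frac{\rho^2x^2}{2\sigma^2+\nu}+\frac12\log\frac{(2\sigma^2+\nu)^3}{27\sigma^4\nu},\qquad
W(\cdot|x)=\mathcal N\Big(\frac{2\rho\sigma^2x}{2\sigma^2+\nu},\ \frac{3\nu\sigma^2}{2\sigma^2+\nu}\Big).
\]
Hence $\E h(x)=F(\sigma^2)$. The derivative $F'(v)$ has the sign of $2v^2-(1+\rho^2)v-\nu^2$, so $\sigma^2$ minimizes $F$. With $t=\rho^2$,
\[
I-I_{2/3}\ge I-F(1)=-\frac32\log\Big(1-\frac t3\Big)-\frac t{3-t}\ge\frac{t(1-t)}{2(3-t)}>0 .
\]
For $t\le1/9$ the last fraction is at least $2t/13$, while $-\log(1-t^2)\le9t/80$. This proves (a).

The quadratic equation for $\sigma^2$ is equivalent to $4\rho^2\sigma^2+3\nu(2\sigma^2+\nu)=(2\sigma^2+\nu)^2$. This says that the output of $W$ on a standard Gaussian input has variance $\sigma^2$, which proves (b).

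The definition of $W$ gives $\log(W/P)=(h-\kappa)/2$. Integrating $e^{-\kappa/2}P=e^{-h/2}W$ over $y$ proves (c). Taking expectations in the same identity proves the equation in (d). Both $D$ and $I_W$ are averages of divergences, so they are nonnegative.
\end{IEEEproof}

\section{Proof of Lemmas on Erd\H{o}s-R\'enyi model}
\begin{IEEEproof}[Proof of Lemma \ref{lem:graph}]
Since $k\log\lambda=o(\log n)$, the Chernoff bound gives
\[
\P\big(\mathrm{Bin}(n-O(1),p_{11})\le2k\big)\le n^{-a+o(1)} .
\]
Fix a bounded set of nodes, and condition on the edges of both graphs within it. Then any $r$ specified nodes of this set all lie in $L$ with probability at most $n^{-ar+o(1)}$, because their edges to the outside are independent. We use this bound throughout. Expectations are turned into w.h.p.\ bounds by Markov's inequality.

(a) We have $\E|L|\le n^{b+o(1)}$. Let $c=\lceil2/a\rceil$. The expected number of nodes with at least $c$ $H$-neighbors in $L$ is at most $n\lambda^cn^{-ac+o(1)}=o(1)$. So w.h.p.\ the subgraph of $H$ on $[n]\setminus L$ has minimum degree at least $2k-c\ge k$, and it is contained in the $k$-core.

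(c) Choose $i$ witnesses for each of the $r$ steps, where $i$ is fixed. There are $O(1)$ patterns of coincidences among them. Suppose that a node $z$ serves $t$ steps. A maximal run of $t'$ consecutive steps served by $z$ requires edges of total probability $p_{1*}p_{11}^{t'-1}p_{*1}=\theta p_{11}^{t'}$. This is at most $p_{11}\theta^{t'}$, since $p_{11}\le\theta$. Different runs use disjoint node pairs. Summing over $z$ therefore contributes a factor at most $\lambda\theta^t$. The values of $t$ add up to $ri$. So the expected number of sequences in $L$ with $i$ witnesses at every step is at most
\begin{equation}\label{eq:paths}
n^{(r+1)b-ri\alpha+o(1)} .
\end{equation}
Take $i=j$.

(d) The same count applies to cycles, except that a node serving all $r$ steps contributes $np_{11}^r\le\lambda\theta^{r-1}$. There are at most $j-1$ such nodes. The expected number of cycles is thus at most $n^{o(1)}$ times
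\[
n^{rb-(rj-j+1)\alpha}=n^{2b-(j+1)\alpha}\,n^{(r-2)(b-j\alpha)} .
\]
The first exponent on the right is negative by the definition of $j$. The second is nonpositive by \eqref{eq:jpos}.

(b) By \eqref{eq:paths} with $r=1$ and $i=j+1$, w.h.p.\ no wrong pair has $w>j$. Hence $J=J'=\{u\notin M:w(u,u)\le j\}$. The expected number of edges of $H$ inside $L$ is at most $n^{1-2a+o(1)}=o(m)$. So w.h.p.\ $w(u,u)=\deg_H(u)$ for all but $o(m)$ nodes outside $M$. Every node of degree at most $j$ lies outside $M$. For each fixed $i$, the standard second-moment calculation shows that w.h.p.\ $H$ has $(1+o(1))m\lambda^i/i!$ nodes of degree $i$. Since $\lambda\to\infty$, degree $j$ dominates all smaller degrees, and the claim follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:mass}]
Extend $\mu$ to a permutation arbitrarily. The sum factors over node pairs. A pair inside the domain of $\mu$ contributes $1$. Each of the other pairs, of which there are at least $K(n-K)$, contributes
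\[
p_{00}\Big(1+\frac{p_{10}}{p_{00}}\Big)\Big(1+\frac{p_{01}}{p_{00}}\Big)=1-p_{11}+\frac{p_{10}p_{01}}{p_{00}}<1 .
\]
The claim follows from $Kp_{11}\to0$ and $np_{10}p_{01}\le\lambda\theta\to0$.
\end{IEEEproof}

\section{Proof of Lemmas regarding hidden wrong pairs}
\begin{IEEEproof}[Proof of Lemma \ref{lem:select}]
Take $\pi_*$ to be the identity. Condition on $H$ and $V$ such that $V$ contains $(1+o(1))m_0$ isolated nodes, which holds w.h.p. For each such node $u$, let $\zeta_u$ consist of $x_u$, $y_u$ and the edges from $u$ to $[n]\setminus V$ in both graphs. The $\zeta_u$ are i.i.d., and $g_{(u,v)}$ is a function of $(\zeta_u,\zeta_v)$. The count $\bar w(u,v)$ is binomial with parameters $n-n_0$ and $p_{10}p_{01}/(1-p_{11})^2$. Hence
\[
\beta:=\P(\bar w(u,v)=j)=(1+o(1))\frac{(np_{10}p_{01})^j}{j!},\qquad \E\sum_\tau g_\tau=(1+o(1))\Sigma .
\]

\emph{1) Overlaps.} Let $\psi$ be a function of the features of a candidate, with $0\le\psi\le\bar\psi$ and $\widetilde\E\psi\le1$. Put $f_\tau=g_\tau\psi_\tau$. We claim that
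\begin{equation}\label{eq:overlap}
\sum_{\tau\cap\tau'\ne\varnothing}\E f_\tau f_{\tau'}\le n^{o(1)}\bar\psi\,\big(m_0^2\beta\Phi+m_0^3\beta^2\Psi\big)\le\frac{\bar\psi\,\Sigma^2n^{-14\xi}}K .
\end{equation}
The second inequality follows from \eqref{eq:slack}. For the first, if $\tau$ and $\tau'$ have the same two nodes, then $\E f_\tau f_{\tau'}\le\bar\psi\Phi\beta$.

If they share one node, the Cauchy--Schwarz inequality reduces the problem to bounding the second moments of $\E[f_{(u,v)}|\zeta_u]$ and $\E[f_{(u,v)}|\zeta_v]$. The two cases are symmetric, so consider the first. It is the product of two independent factors, one from the features and one from the edges.

The feature factor has mean at most $1$. It is at most $\bar\psi\Psi$, because $e^{\Delta_1}\le\Psi$ on \eqref{eq:typ} and $\E[e^{\Delta_0+\Delta_2}|\zeta_u]=1$. So its second moment is at most $\bar\psi\Psi$.

The edge factor is at most $(2p_{01}d_u)^j$, where $d_u$ is the number of $G_1$-neighbors of $u$ outside $V$. The variable $d_u$ is dominated by $\mathrm{Bin}(n,2p_{10})$, and $np_{10}\ge n^{-o(1)}$ by \eqref{eq:regime}. So the second moment of the edge factor is at most $n^{o(1)}\beta^2$. This proves \eqref{eq:overlap}.

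Disjoint candidates are independent. Hence \eqref{eq:overlap} also bounds the variance of the sum of $f_\tau$ over any fixed set of candidates.

\emph{2) Regular candidates.} Call $\tau=(u,v)$ \emph{regular} if
\[
\sum_{\tau'\cap\tau\ne\varnothing}g_{\tau'}\le\frac{\Sigma n^{-\xi}}K,\qquad
\sum_{\tau'\cap\tau=\varnothing}g_{\tau'}\ell_1(x_{u'},y_u)\le(1+\gamma)\Sigma,\qquad
\sum_{\tau'\cap\tau=\varnothing}g_{\tau'}\ell_2(y_{v'},x_v)\le(1+\gamma)\Sigma,
\]
where $\tau'=(u',v')$. Taking $\psi=1$ in \eqref{eq:overlap} shows that $\sum_\tau g_\tau=(1+o(1))\Sigma$ w.h.p. It also shows that the candidates violating the first condition have expected total $g$-weight at most $\Sigma n^{-13\xi}$.

For the second condition, fix $(\zeta_u,\zeta_v)$ and take $\psi=\ell_1(\cdot,y_u)$. Then $\psi\le\Gamma\le K$, and $\widetilde\E\psi\le1$ by Lemma~\ref{lem:tilt}(b). By Chebyshev's inequality, the condition fails with conditional probability $o(1)$, uniformly in $(\zeta_u,\zeta_v)$. The third condition is handled in the same way. Thus w.h.p.\ the regular candidates have total weight $(1+o(1))\Sigma$.

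\emph{3) Sampling.} On this event, draw $\tau_1,\dots,\tau_K$ in turn. Each is drawn with probability proportional to $g$ among the regular candidates disjoint from the earlier ones. By the first regularity condition, the available weight is always at least $(1-o(1))\Sigma$. Summing over the $K!$ orders of a set proves (a).

Fix a regular $\tau=(u,v)$, and write $\tau_s=(u_s,v_s)$. The variables $\one(\tau_s\cap\tau=\varnothing)\,\ell_1(x_{u_s},y_u)$ lie in $[0,\Gamma]$ and have conditional means at most $1+\gamma+o(1)$. By the Chernoff bound for adapted variables, their sum exceeds $(1+2\gamma)K$ with probability at most $e^{-\Omega(K/\Gamma)}\le e^{-\Omega(n^\xi)}$. The same holds for $\ell_2$. Take a union bound over the at most $n^2$ choices of $\tau$. If $\tau\in\mathcal W$, the only term omitted from each sum in \eqref{eq:balance} is its own, which is at most $\Gamma=o(K)$. This proves (b).
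\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:bregman}]
Let $c=(1+4\gamma)K$ and $r_s(o)=c-\sum_{i<s}\ell(u_i,o)$. Put $f_s(o)=\ell(u_s,o)/r_s(o)$ if $o\notin\{o_1,\dots,o_{s-1}\}$ and $r_s(o)>0$, and put $f_s(o)=0$ otherwise. Let $Z_s=\sum_of_s(o)$ and $q_s=f_s/Z_s$, with $q_s=0$ if $Z_s=0$.

Under the hypothesis, $r_s(o)\ge\gamma K$ for all $s$ and $o$. We may assume that every $\ell(u_s,o_s)$ is positive. Since $Z\le e^{Z-1}$,
\[
\prod_s\ell(u_s,o_s)=\prod_sq_s(o_s)\,Z_s\,r_s(o_s)\le\exp\Big(\sum_sZ_s-K\Big)\prod_sq_s(o_s)\,r_s(o_s).
\]
The element $o_s$ contributes to $Z_i$ only for $i\le s$. For $i<s$, its contribution is
\[
1-\frac{r_{i+1}(o_s)}{r_i(o_s)}\le\log\frac{r_i(o_s)}{r_{i+1}(o_s)} .
\]
For $i=s$, its contribution is at most $\Gamma/(\gamma K)$. Telescoping gives
\[
\sum_sZ_s\le\frac\Gamma\gamma+\sum_s\log\frac c{r_s(o_s)} .
\]
Substituting this into the first display cancels the factors $r_s(o_s)$ and leaves $e^{\Gamma/\gamma}(c/e)^K\prod_sq_s(o_s)$.
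\end{IEEEproof}

\end{document}
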